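# Near-optimality of pairwise quantum keys for secure aggregation with laser pulses, lossy links and imperfect linear optics

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-secure federated learning hides model updates behind pairwise secret keys, at a cost quadratic in the number $K$ of clients. Multipartite entanglement can make this cost linear, but it has been unclear whether interference among many laser pulses can do the same. Here we show that it cannot, for networks in which clients emit coherent states, each link has transmittance $\eta\le 1/2$, the light then passes through passive linear optics to photon counters, and a fraction $\varepsilon>0$ of it fails to interfere. Suppose that no keys are pre-shared and that privacy must hold whenever $h\ge2$ clients are honest. If each client sends at most one pulse per round, every protocol needs $\Omega(\varepsilon K^2/(\eta h))$ pulses per aggregated bit. With arbitrarily many pulses per round, the bound loses a factor $O(\log K)$. Both bounds allow any intensity, adaptive interferometers, trusted detectors at the clients and unlimited public discussion. For fixed $\varepsilon\le1/2$ and no dark counts, pairwise twin-field key distribution attains the first bound up to a constant factor. The proof rests on a monogamy inequality for the secret correlations that such networks can create.

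## I. Introduction

Federated learning trains a shared model on data that stay with their owners [1]. The updates that clients upload can still expose those data, so secure aggregation is used to ensure that the server sees only their sum [2].

Quantum key distribution (QKD) makes this guarantee information-theoretic. Liu et al. recently demonstrated QuNetQFL, in which every pair of clients derives a key from weak laser pulses interfering at an untrusted relay, and the keys form masks that cancel in the sum [3]. Each aggregated bit consumes $K(K-1)/2$ key bits. That work reduces the cost by compressing the updates, which leaves the dependence on $K$ unchanged.

The cost is understood when the network is treated as a supplier of point-to-point secrets. If $h$ clients are honest, $K(K-1)/h$ key bits per aggregated bit are necessary and sufficient. Zhao and Sun proved this for symmetric pairwise keys [4], and Yi et al. extended it to general key distribution over private classical channels [5].

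A quantum network can, however, do more than supply such secrets. A single $K$-qubit GHZ state yields a zero-sum mask bit for all clients [6–8]. Multiport interference of laser pulses already gives multi-user conference keys without entangled sources [9, 10]. It is therefore natural to ask whether the components used in QuNetQFL could produce masks directly, at a linear cost. The bounds of [4, 5] do not cover this possibility. Neither do general limits on quantum networks [11, 12], since these also permit GHZ distribution. A related optimality result for pairwise strategies concerns conference keys in networks of bipartite sources [13].

In this work, we prove that the quadratic cost belongs to the hardware. For coherent-state sources, lossy links, passive optics of imperfect visibility and photon counting, we determine the number of pulses per aggregated bit for every collusion threshold. At fixed visibility, the result is tight up to a constant with one pulse per client per round, and up to a logarithm in general.

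We start from the conditional mutual information bound on secret keys [14] and follow its increments, as in dependence-balance arguments [15]. The new ingredient is an inequality for a single photon counter. It lets the adversary use the lost light to cancel any advantage that clients could draw from correlations established earlier.

## II. Results

### A. Framework

Client $i\in\{1,\dots,K\}$ holds an input $\theta_i$ in a finite abelian group with $2^\ell$ elements. In QuNetQFL this is a vector of $M$ words of $q$ bits, so $\ell=Mq$. For the lower bound we take the inputs independent and uniform.

Clients start with independent private randomness and may use an authenticated public channel without limit. A client's *view* consists of its input, its randomness, the public transcript and the counts of its own detectors. The server and the relay are always corrupted, so we treat their data as public. A protocol has finitely many optical rounds, subject to three assumptions.

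**Assumption 1 (sources and loss).** In each round, the public transcript fixes a number $m_i\ge0$ of pulses, meaning optical modes, for client $i$. The client emits a coherent state whose amplitude $\alpha_i\in\mathbb C^{m_i}$ is a bounded function of its view. The bound is arbitrary. The light crosses a link of transmittance $\eta\le1/2$, and the adversary collects the lost state $|\sqrt{1-\eta}\,\alpha_i\rangle$.

**Assumption 2 (passive optics).** Each of finitely many detectors belongs to a client or to the relay. Detector $r$ receives a field

$$\zeta_r=o_r+\sum_i a_{ri}\alpha_i$$

in a finite-dimensional space of modes. Its owner obtains an independent Poisson count of mean $\lambda_r=|\zeta_r|^2$. The offset $o_r$ and the linear maps $a_{ri}$ are determined by the owner's view, and they always satisfy

$$\sum_r\Big|\sum_i a_{ri}v_i\Big|^2\le\eta\sum_i|v_i|^2\qquad\text{for all }v. \tag{1}$$

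**Assumption 3 (imperfect visibility).** For some $0<\varepsilon\le1$, every detector satisfies

$$\Big|o_r+\sum_i a_{ri}v_i\Big|^2\ge\varepsilon\sum_i|a_{ri}v_i|^2\qquad\text{for all }v. \tag{2}$$

The standard example is an interferometer with transfer blocks $u_{ri}$, in which a fraction $\varepsilon$ of each client's light occupies a mode of its own. With local oscillators $\gamma_r$ and dark-count means $d_r$,

$$\lambda_r=\eta(1-\varepsilon)\Big|\gamma_r+\sum_i u_{ri}\alpha_i\Big|^2+\eta\varepsilon\sum_i|u_{ri}\alpha_i|^2+d_r . \tag{3}$$

For two clients this gives an interference error rate of $\varepsilon/2$. The error rates reported in [3] are around one percent. The model includes the relay protocol of [3], decoy-state and twin-field QKD [16], multiport relays, and homodyne receivers with a finite local oscillator.

A protocol is **$(h,\delta)$-secure**, for $2\le h\le K$, if two conditions hold.

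1. The server outputs $\sum_i\theta_i$ with error probability at most $\delta$.
2. Take any $h$ clients and any client $j$ among them. Let $G$ consist of the public data, the views of the other $K-h$ clients and the outcome of any measurement on the lost light. Then $(\theta_j,G)$ is within total variation distance $\delta$ of $(\theta',G)$, where $\theta'$ is uniform and independent of $G$.

This is weaker than the usual security requirement, because all parties follow the protocol and the adversary only listens. The threat model of [3] is the case $h=2$.

Let $N$ be the expected total number of pulses, including those that carry vacuum. Set $L=1$ if always $m_i\le1$, and $L=1+\ln K$ otherwise. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### B. Lower bound on the number of pulses

**Theorem 1.** Under Assumptions 1–3, every $(h,\delta)$-secure protocol satisfies

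$$(1-2\delta)\ell-2\le C\,\frac{L\,\eta\,h}{\varepsilon K^2}\,N .$$

The bound is independent of the intensities and of the number of detectors. Generating keys in advance does not evade it, since those pulses count toward $N$.

Theorem 1 follows from a statement that applies to any task.

**Theorem 2 (monogamy).** Consider a protocol satisfying Assumptions 1–3, and let $1\le k<K$. Choose a client $j$ uniformly, and a set $T$ of $k$ other clients uniformly. Let $U$ be the final joint view of $T$, and $V$ the final view of $j$. There is a randomized measurement of the lost light, depending on $(j,T)$, such that

$$\mathbb E_{j,T}\,I(U;V\mid G)\le C\,\frac{L\,\eta\,k}{\varepsilon K^2}\,N .$$

Here $G$ contains its outcome, the public data and the views of all remaining clients.

For $k=L=1$, the secret correlations of all $\binom K2$ pairs thus add up to $O(\eta/\varepsilon)$ per pulse, however many clients each pulse interferes with.

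### C. A matching protocol

Known components attain the bound.

**Corollary 3.** Consider the network (3) with $\eta\le1/2$, fixed $0<\varepsilon\le1/2$, no dark counts and a reconfigurable relay. Let the inputs be vectors over a finite field, and allow one pulse per client per round. As $\ell\to\infty$ and $\delta\to0$, the least cost per aggregated bit is

$$\Theta\!\Big(\frac{K^2}{\eta h}\Big)\ \text{pulses}\qquad\text{and}\qquad\Theta\!\Big(\frac{K}{\eta h}\Big)\ \text{rounds}.$$

The implied constants depend only on $\varepsilon$. Both orders are attained by running twin-field QKD on disjoint pairs in parallel. For $h=2$, the same holds for the inputs $\mathbb Z_{2^q}^M$ and the masks used in [3].

## III. Discussion

These results show how far the scaling of QuNetQFL can be improved within Assumptions 1–3. Its relay serves one pair at a time, so serving disjoint pairs simultaneously saves a factor of about $K/2$ in time. Tolerating fewer colluders saves a factor of order $h$. Once the pairwise keys are generated at a rate of order $\eta$, redesigning the modulation, interferometer or post-processing can save only a further factor $O(L/\varepsilon)$.

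A larger gain requires leaving the model. Nonclassical sources and relays with quantum memory do so. So do schemes in which several clients privately modulate the same pulse in sequence [17]. The Sagnac loop of [3] could physically support such modulation, although its protocol does not use it.

We have not optimized $C$, so Theorem 1 is a scaling law and gives no useful numerical limit for four clients. It counts optical modes rather than energy or detector clicks. We do not know whether the logarithm in $L$ is needed, or whether perfect visibility would permit a better scaling in $K$.

## IV. Materials and methods

### A. Notation

Complex spaces are treated as real Euclidean spaces, and information is measured in nats unless stated otherwise. Let

$$d(a,b)=a\ln(a/b)-a+b,\qquad \operatorname{Ent}\lambda=\mathbb E\,d(\lambda,\mathbb E\lambda).$$

The function $d(a,b)$ is the relative entropy between Poisson laws of means $a$ and $b$. For $a\ge0$, $b>0$ and $|a-b|\le s$, the bounds $1-1/z\le\ln z\le z-1$ give

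$$(a-b)^2\le d(a^2,b^2)\le(a-b)^2\,\frac{2a+b}{b}\le3s^2+\frac{2s^3}{b}. \tag{4}$$

Within one round, write $m=\sum_i m_i$ and

$$\sigma_{ri}=\|a_{ri}\|_{\rm HS},\qquad w_{ri}=32L\sigma_{ri}^2,\qquad \mu_{ri}=|a_{ri}\alpha_i|^2 .$$

By (1),

$$\sum_{r,i}\sigma_{ri}^2\le\eta m. \tag{5}$$

Ratios of the form $0/0$ are read as zero.

### B. Estimating the pulses from the lost light

Put $\tau=1/8$. From the lost light of each client, the adversary splits off four copies of $|\sqrt\tau\,\alpha_i\rangle$. In a *first stage*, she counts the photons in one copy and heterodynes another. The heterodyne gives $\hat\alpha_i=\alpha_i+\xi_i$, where the entries of $\xi_i$ are independent centered complex Gaussians of variance $1/\tau$.

**Lemma 4.** There are estimates $\tilde\alpha_{ri}\in\{0,\hat\alpha_i\}$, determined by $a_{ri}$ and the first-stage outcomes, whose errors $e_{ri}=a_{ri}(\alpha_i-\tilde\alpha_{ri})$ satisfy

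$$\mathbb E\Big[|e_{ri}|^2+\frac{|e_{ri}|^4}{w_{ri}}\Big]\le C\Big(\min\{\mu_{ri},w_{ri}\}+\frac{w_{ri}}K\Big).$$

The expectation is over the first-stage outcomes, with amplitudes and detector settings fixed.

**Proof.** Drop the indices. If $L=1$, take $\tilde\alpha=\hat\alpha$ when at least one photon is counted, and $\tilde\alpha=0$ otherwise. For $n=1,2$,

$$\mathbb E|\alpha-\tilde\alpha|^{2n}=|\alpha|^{2n}e^{-\tau|\alpha|^2}+(1-e^{-\tau|\alpha|^2})\frac{n!}{\tau^n}\le C\min\{|\alpha|^2,1\}.$$

Since $|e|=\sigma|\alpha-\tilde\alpha|$ and $\mu=\sigma^2|\alpha|^2$, the claim follows.

If $L=1+\ln K$, take $\tilde\alpha=\hat\alpha$ when $|a\hat\alpha|>2\sqrt w$, and $\tilde\alpha=0$ otherwise. Then always $|e|\le2\sqrt w+|a\xi|$, which settles the case $\mu\ge w$.

Suppose $\mu<w$. Either $|e|^2=\mu$, or $|e|=|a\xi|>\sqrt w$. The variable $\tau|a\xi|^2/\sigma^2$ is a convex combination of unit exponentials. Hence $\mathbb E|a\xi|^8\le Cw^4$ and

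$$\Pr(|a\xi|^2>w)\le2e^{-\tau w/(2\sigma^2)}\le2K^{-2}.$$

By Cauchy–Schwarz, the second alternative contributes at most $Cw/K$. ∎

**Lemma 5.** Let $P$ be a set of clients and $O$ a set of detectors. Condition on any earlier data that include $\hat\alpha$, the settings of $O$ and the amplitudes of the clients outside $P$. Then the counts of $O$ carry at most $C\,\mathbb E\sum_{r\in O}\sum_{i\in P}\sigma_{ri}^2$ nats about the views of $P$.

**Proof.** Put $s_r^2=\sum_{i\in P}\sigma_{ri}^2$ and $z_r=\sum_{i\in P}a_{ri}\xi_i$. The vector $\zeta_r+z_r$ is determined by the conditioning data. Mutual information is at most the expected relative entropy to any reference law determined by those data. Use independent Poisson counts of means $|\zeta_r+z_r|^2+s_r^2$. By (4), detector $r$ contributes at most

$$\mathbb E\big[3(|z_r|+s_r)^2+2(|z_r|+s_r)^3/s_r\big]\le C\,\mathbb E s_r^2,$$

because $z_r$ is Gaussian given the settings. ∎

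### C. The single-detector inequality

Let $U,V$ be arbitrarily correlated. Let $X=X(U)$ and $Y=Y(V)$ be bounded random vectors, and let $\zeta$ equal $X+Y$ plus a constant vector. Define

$$\lambda=|\zeta|^2,\qquad g=\mathbb E\zeta,\qquad x=X-\mathbb EX,\qquad y=Y-\mathbb EY,$$

$$\bar x=\mathbb E[x\mid V],\qquad\bar y=\mathbb E[y\mid U].$$

We will see that a counter of intensity $\lambda$ creates dependence between $U$ and $V$ at the rate

$$\Delta=\operatorname{Ent}\lambda-\operatorname{Ent}\mathbb E[\lambda\mid U]-\operatorname{Ent}\mathbb E[\lambda\mid V].$$

The lost light destroys dependence at a rate governed by

$$\Gamma=\mathbb E|\bar x|^2+\mathbb E|\bar y|^2+\operatorname{Ent}\mathbb E\big[|X|^2\,\big|\,V\big]+\operatorname{Ent}\mathbb E\big[|Y|^2\,\big|\,U\big].$$

For scales $w_x,w_y>0$ and a background level $\beta\ge0$, put

$$n_x=\mathbb E\Big[|X|^2+\frac{|X|^4}{w_x}\Big],\qquad n_y=\mathbb E\Big[|Y|^2+\frac{|Y|^4}{w_y}\Big],$$

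$$R=\frac{n_xw_y}{\beta+w_x}+\frac{n_yw_x}{\beta+w_y},\qquad Q(z)=\frac{zz^{\mathsf T}}{|z|^2+w_y}.$$

**Lemma 6.** Suppose that $g$, $g+x$, $g+y$ and $\zeta-Y$ all have squared norm at least $\beta$ almost surely. Then

$$\Delta\le-4J+CR+C\sqrt{R\Gamma},\qquad\text{where } J=\mathbb E\langle\bar x,\,Q(\zeta-Y)Y\rangle .$$

The proof is in the Supplementary Information. The form of $J$ matters. The vector $Q(\zeta-Y)Y$ will not depend on the choice of $T$, which lets us apply (1) when averaging over $T$.

### D. Proof of Theorem 2

Now let $U,V,G$ denote the current views and the adversary's current record. Initially $I(U;V\mid G)=0$. Public messages and first-stage outcomes cannot increase this quantity, since each is generated from $G$ and at most one of $U,V$.

It therefore suffices to show that the rest of each round increases it, on average, by at most

$$C\,\frac{L\eta k}{\varepsilon K^2}\,\mathbb Em. \tag{6}$$

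The adversary never affects the execution, and her first stage treats all clients alike. Hence the joint law of the amplitudes, settings and errors $e_{ri}$ does not depend on $(j,T)$.

Let $O$ be the set of detectors owned by the relay or by clients outside $T\cup\{j\}$. We reveal their counts first, and then the counts of the honest clients.

**Step 1: detectors of honest clients.** Adding the counts of $T$ to $U$ increases $I(U;V\mid G)$ by the information they carry about $V$, given $(U,G)$. By Lemma 5, this is at most $C\,\mathbb E\sum_r\sigma_{rj}^2$, summed over the detectors of $T$. Likewise, the counts of $j$ contribute at most $C\,\mathbb E\sum_r\sum_{i\in T}\sigma_{ri}^2$, summed over the detectors of $j$.

In either sum, a given pair $(r,i)$ appears with probability at most $k/(K(K-1))$. By (5), both contributions are within (6).

**Step 2: large $k$.** Adding an observation $Z$ to $G$ changes $I(U;V\mid G)$ by

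$$I(V;Z\mid U,G)+I(U;Z\mid V,G)-I(U,V;Z\mid G). \tag{7}$$

This is at most $I(V;Z\mid U,G)$. For the counts of $O$, Lemma 5 and (5) bound its average by $C\eta\,\mathbb Em/K$. That proves (6) when $k>K/4$. From now on assume $k\le K/4$.

**Step 3: the second-stage measurement.** The adversary chooses a further uniform set $T'$ of $k$ clients, disjoint from $T\cup\{j\}$. It plays the role of the ghost sample in a symmetrization argument [18]. We fix $T'$ now and average over it in Step 5. Put $S=T\cup T'$ and

$$X_r=\sum_{i\in T}e_{ri}-\sum_{i\in T'}e_{ri},\qquad Y_r=e_{rj}.$$

Let $\alpha_T=(\alpha_i)_{i\in T}$ and $a_{rT}\alpha_T=\sum_{i\in T}a_{ri}\alpha_i$. For $r\in O$, the vectors $X_r-a_{rT}\alpha_T$ and $Y_r-a_{rj}\alpha_j$ are determined by $G$.

The adversary heterodynes her third copies of $\alpha_T$ and $\alpha_j$. She sends the fourth copies through separate replicas of the contractions $(a_{rT})_{r\in O}$ and $(a_{rj})_{r\in O}$. She then displaces the outputs and counts photons. This gives independent counts of means $\tau|X_r|^2$ and $\tau|Y_r|^2$ for each $r\in O$.

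By local randomization, she can unfold these outcomes and the counts of $O$ into processes on $t\in[0,1]$. Each count becomes a Poisson process of constant rate. Each heterodyne outcome becomes $\sqrt{2\tau}\,\alpha t$ plus standard Brownian motion. Let $Z$ be the whole record, and let $G_t$ be $G$ together with the record up to time $t$.

We use the standard information–estimation identity for Gaussian and Poisson observations [19]. If $A$ is $U$, $V$ or trivial, then

$$I(U,V;Z\mid G,A)=\int_0^1\mathbb E\Big[\sum_\rho d\big(\rho,\mathbb E[\rho\mid G_t,A]\big)+\tau\sum_\alpha\big|\alpha-\mathbb E[\alpha\mid G_t,A]\big|^2\Big]dt .$$

Here $\rho$ runs over the Poisson rates and $\alpha$ over $\alpha_T,\alpha_j$. The components add because their log-likelihood ratios add.

Define

$$\delta_T=\mathbb E[\alpha_T\mid G_t,V]-\mathbb E[\alpha_T\mid G_t],\qquad\delta_j=\mathbb E[\alpha_j\mid G_t,U]-\mathbb E[\alpha_j\mid G_t].$$

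Let $\Delta_r$ and $\Gamma_r$ be the quantities of Section C for $(X_r,Y_r,\zeta_r)$, computed conditionally on $G_t$. Substituting the identity shows that (7) equals

$$\int_0^1\Big(\sum_{r\in O}\mathbb E\Delta_r-\tau\mathcal G\Big)dt, \tag{8}$$

where

$$\mathcal G=\mathbb E|\delta_T|^2+\mathbb E|\delta_j|^2+\sum_{r\in O}\mathbb E\Big[\operatorname{Ent}\mathbb E\big[|X_r|^2\,\big|\,G_t,V\big]+\operatorname{Ent}\mathbb E\big[|Y_r|^2\,\big|\,G_t,U\big]\Big].$$

The entropies here are also conditional on $G_t$. The second-stage outcomes give the negative term because each depends on only one of $U,V$. Since $\bar x_r=a_{rT}\delta_T$ and $\bar y_r=a_{rj}\delta_j$, inequality (1) gives $\sum_{r\in O}\mathbb E\Gamma_r\le\mathcal G$.

**Step 4: applying Lemma 6.** At detector $r\in O$, choose

$$w_x=w_{rS}:=\sum_{i\in S}w_{ri},\qquad w_y=w_{rj},\qquad\beta=\varepsilon\sum_{i\notin S\cup\{j\}}\mu_{ri}.$$

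These numbers are determined by $G$. Each of the four vectors in Lemma 6 has the form $o_r+\sum_i a_{ri}v_i$, with $v_i=\alpha_i$ outside $T\cup\{j\}$. The hypothesis of the lemma therefore follows from (2). If a scale vanishes, then $\Delta_r\le0$ and $J_r=0$, and we may set $R_r=0$.

For every detector not owned by $j$, define

$$F_r=Q_r(\zeta_r-e_{rj})\,e_{rj},$$

where $Q_r$ uses the scale $w_{rj}$. Put $F_r=0$ for the detectors of $j$. The vector $F=(F_r)$ does not depend on $T$ or $T'$, and $|F_r|\le|e_{rj}|$.

Set $\Phi=\sum_{r\in O}a_{rT}^*F_r$ and $\mathcal R=\sum_{r\in O}\mathbb ER_r$. Then $\sum_{r\in O}\mathbb EJ_r=\mathbb E\langle\delta_T,\Phi\rangle$. By Lemma 6 and Cauchy–Schwarz, the integrand of (8) is at most

$$4\sqrt{\mathcal G\,\mathbb E|\Phi|^2}+C\mathcal R+C\sqrt{\mathcal R\mathcal G}-\tau\mathcal G\le C\big(\mathbb E|\Phi|^2+\mathcal R\big). \tag{9}$$

The right side involves only unconditional expectations and is independent of $t$. This is where correlations from earlier rounds drop out.

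**Step 5: averaging.** Write $\Phi$ as a sum over all detectors minus a sum over the detectors of $T$. By (1),

$$|\Phi|^2\le2\sum_{i\in T}\Big|\sum_r a_{ri}^*F_r\Big|^2+2\eta\sum_{r\text{ owned by }T}|F_r|^2 .$$

Given $j$, the average over $T$ is at most $4\eta k|F|^2/(K-1)$, again by (1). Lemma 4 gives $\mathbb E|F|^2\le C\,\mathbb E\sum_r w_{rj}$. After averaging over $j$ and using (5), the term $\mathbb E|\Phi|^2$ is within (6).

To bound $\mathcal R$, extend its nonnegative summands to all detectors. Fix one detector, the amplitudes and the settings, and drop the index $r$. Write $\mu_S=\sum_{i\in S}\mu_i$.

Given $(j,S)$, generate $(T,T')$ by pairing the elements of $S$ at random and splitting each pair with a fair coin. Then $X$ is a sum of differences $e_i-e_{i'}$ with independent signs. Averaging over the coins,

$$\mathbb E|X|^2\le2\sum_{i\in S}|e_i|^2,\qquad\mathbb E|X|^4\le12\Big(\sum_{i\in S}|e_i|^2\Big)^2\le12\,w_S\sum_{i\in S}\frac{|e_i|^4}{w_i}.$$

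Lemma 4 therefore bounds the mean of $|X|^2+|X|^4/w_S$ by $C(\min\{\mu_S,w_S\}+w_S/K)$. We also have the elementary inequality

$$\frac{\min\{\mu,w\}}{\varepsilon b+w}\le\frac{\mu}{\varepsilon(b+\mu)}\qquad(b\ge0).$$

Thus, given $(j,S)$, the detector contributes to $\mathcal R$ at most

$$Cw_j\Big(\frac{\mu_S}{\varepsilon\sum_{i\ne j}\mu_i}+\frac1K\Big)+Cw_S\Big(\frac{\mu_j}{\varepsilon\sum_{i\notin S}\mu_i}+\frac1K\Big).$$

In the first term, average over $S$ given $j$. The ratio of intensities has mean at most $2k/(K-1)$. In the second term, average over $j$ given $S$. The ratio has mean at most $1/(K-2k)\le2/K$.

Finally, $w_j$ and $w_S$ have means $\frac1K\sum_iw_i$ and $\frac{2k}K\sum_iw_i$. The detector therefore contributes at most $Ck\sum_iw_i/(\varepsilon K^2)$ on average. Summing over detectors with (5) puts $\mathcal R$ within (6). Summing (6) over rounds proves the theorem. ∎

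### E. Proof of Theorem 1

Apply Theorem 2 with $k=h-1$, and measure information in bits. For every choice of $(j,T)$ and of the attack, privacy and Fano's inequality give

$$H(\theta_j\mid G)\ge(1-\delta)\ell-1.$$

The record $G$ contains the server's output and all inputs outside $T\cup\{j\}$. Correctness therefore gives

$$H(\theta_j\mid\theta_T,G)\le\delta\ell+1.$$

Hence $I(U;V\mid G)\ge I(\theta_T;\theta_j\mid G)\ge(1-2\delta)\ell-2$. Averaging completes the proof. ∎

### F. Proof of Corollary 3

Theorem 1 gives the lower bound on pulses. A round contains at most $K$ pulses, which gives the lower bound on rounds.

For the upper bounds, we use two published results. First, independent pairwise keys of $2\ell/h$ bits suffice for perfectly secure summation of long vectors over a finite field against $K-h$ colluders [4, Theorem 2]. For $h=2$, the masks of [3] use this amount.

Second, consider sending-or-not-sending twin-field QKD with signal intensity 1 and sending probability $p$. Its asymptotic key rate is [20, Eq. (4)]

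$$2p(1-p)e^{-1}s_1\,[1-H_2(e_1)]-fS_ZH_2(E_Z).$$

Here $H_2$ is binary entropy, $s_1$ and $e_1$ are the single-photon yield and phase error, $S_Z$ and $E_Z$ are the signal gain and bit error, and $f=1.1$ is the reconciliation factor.

For (3) with a balanced beam splitter, weak decoys and narrow phase slices give $s_1\to\eta$ and $e_1\to\varepsilon/2\le1/4$. The probability that exactly one detector clicks is between $\eta/2$ and $\eta$ when one client sends. It is at most $2\eta$ when both send, and zero when neither does. Hence $S_Z\le2p\eta$ and $E_Z\le2p/(1-p)$. With $p=10^{-3}$, the rate exceeds $\eta/20000$.

Each pair therefore needs $O(\ell/(\eta h))$ rounds. The edges of the complete graph split into at most $K$ matchings, and the pairs in each matching run simultaneously. Both upper bounds follow. ∎

## Supplementary Information: proof of Lemma 6

Write

$$B=|g|^2,\quad v_x=\mathbb E|x|^2,\quad v_y=\mathbb E|y|^2,\quad W=\max\{w_x,w_y\},\quad D=\sqrt{\mathbb E|X|^4\,\mathbb E|Y|^4}.$$

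If $v_x+v_y=0$, the claim is trivial, so assume otherwise. Centering increases an $L^4$ norm by at most a factor of 2. The arithmetic–geometric mean inequality gives

$$D\le\sqrt{n_xw_xn_yw_y}\le\tfrac12(\beta+W)R. \tag{S1}$$

For any positive functions $\varphi(U)$ and $\psi(V)$,

$$\Delta\le\mathbb E\big[d(\lambda,\varphi)-\lambda\ln\psi\big]+\mathbb E\lambda\,(\mathbb E\psi-1). \tag{S2}$$

Indeed, $\operatorname{Ent}\lambda-\operatorname{Ent}\mathbb E[\lambda\mid U]$ is the minimum of $\mathbb E\,d(\lambda,\varphi)$ over functions of $U$. The remaining terms come from $\mathbb E\,d(\mathbb E[\lambda\mid V],\psi\,\mathbb E\lambda)\ge0$.

### 1. Weak background

**Claim.** If $\beta<W$, then $\Delta\le CR$.

Both $\Delta$ and $R$ are symmetric, so assume $\nu=w_x/w_y\ge1$. Set

$$z=g+x,\qquad\kappa=B+v_x+v_y,\qquad\omega=(|x|^2+v_x+v_y)/\nu .$$

Use (S2) with $\varphi=|z|^2+\omega$ and $\psi=1+|y|^2/\kappa$. Since $\mathbb E\lambda\le2\kappa$, its last term is at most $2v_y$. Since $|z|^2+|x|^2\ge B/2$, we have $\varphi\ge\kappa/(2\nu)$. Therefore $\varphi\psi\ge(\beta+|y|^2)/(2\nu)$.

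Where $|z|\le|y|$, we have $\lambda\le4|y|^2$, and the integrand in (S2) is at most

$$\frac{\lambda^2}{\varphi\psi}+\varphi\le\frac{32\nu|y|^4}{\beta+|y|^2}+|y|^2+\omega .$$

Where $|z|>|y|$, it is at most $d(\lambda,|z|^2)+\omega\le5|y|^2+\omega$, by (4). Thus

$$\Delta\le7v_y+\frac{2v_x+v_y}{\nu}+32\nu\,\mathbb E\frac{|y|^4}{\beta+|y|^2}.$$

Because $\beta<w_x$ and $w_y\le w_x$, we have $v_y\le n_y\le2R$ and $v_x/\nu\le2R$. Finally,

$$\frac{\nu|y|^4}{\beta+|y|^2}\le\frac{w_x}{\beta+w_y}\Big(|y|^2+\frac{|y|^4}{w_y}\Big),$$

and the right side has mean at most $16R$. This proves the claim.

### 2. Strong background

**Claim.** If $\beta\ge W$, then

$$\Delta\le-\frac4B\,\mathbb E\big[\langle g,x\rangle\langle g,y\rangle\big]+CR+C\sqrt{R\Gamma}. \tag{S3}$$

The claim is symmetric, so assume $v_y\le v_x$. By (S1), $D\le\beta R$. Use (S2) with $\varphi=|g+x|^2$ and $\psi=|g+y|^2/B$. Put $A_x=2\langle g,x\rangle+|x|^2$, and define $A_y$ likewise. Then

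$$\lambda-\varphi\psi=2\langle x,y\rangle-A_xA_y/B,$$

and (S2) becomes

$$\Delta\le\mathbb E\,d(\lambda,\varphi\psi)-\frac{\mathbb E[A_xA_y]}{B}+\frac{v_y\,\mathbb E|x+y|^2}{B}. \tag{S4}$$

The last term is at most $4D/\beta\le4R$.

Ptolemy's inequality for the four points $-x,\,0,\,g,\,g+y$ gives

$$\big|\sqrt\lambda-\sqrt{\varphi\psi}\big|\le s:=|x||y|/\sqrt B .$$

Moreover, $|x|/|g+x|\le1+\sqrt{B/\beta}\le2\sqrt{B/\beta}$, and the same holds for $y$. Hence $s/\sqrt{\varphi\psi}\le4B/\beta$. By (4),

$$d(\lambda,\varphi\psi)\le11|x|^2|y|^2/\beta,$$

so the first term of (S4) is at most $CR$.

Now expand $-\mathbb E[A_xA_y]/B$. Its quadratic term is the one in (S3), and its quartic term is nonpositive. For the cubic terms, put $\rho=\mathbb E[|X|^2\mid V]$. Then

$$\mathbb E\big[|x|^2\langle g,y\rangle\big]=\mathbb E\big[(\rho-\mathbb E\rho)\langle g,y\rangle\big]-2\,\mathbb E\big[\langle\mathbb EX,\bar x\rangle\langle g,y\rangle\big].$$

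By (4), $\mathbb E(\sqrt\rho-\sqrt{\mathbb E\rho})^2\le\operatorname{Ent}\rho\le\Gamma$. Also,

$$\mathbb E\big[(\sqrt\rho+\sqrt{\mathbb E\rho})^2|y|^2\big]\le16D.$$

Cauchy–Schwarz now gives $|\mathbb E[|x|^2\langle g,y\rangle]|\le6\sqrt{BD\Gamma}$. After division by $B$, this is at most $6\sqrt{R\Gamma}$. The other cubic term is symmetric, which proves (S3).

### 3. Comparison with $J$

The matrix $Q(z)$ is a corner of the orthogonal projector onto the vector $(z,\sqrt{w_y})$. Consequently,

$$\|Q(z)\|\le1,\qquad\|Q(z)-Q(z')\|\le\frac{|z-z'|}{\sqrt{|z|^2+w_y}}. \tag{S5}$$

For any constant matrix $\Lambda$,

$$\mathbb E\langle\bar x,\Lambda Y\rangle=\mathbb E\langle x,\Lambda y\rangle=\mathbb E\langle x,\Lambda\bar y\rangle,\qquad|\mathbb E\langle x,\Lambda y\rangle|\le\|\Lambda\|\sqrt{v_x\Gamma}. \tag{S6}$$

**Case 1: $\beta<W$ and $w_y\le w_x$.** Here $|J|\le\sqrt{n_y\Gamma}\le\sqrt{2R\Gamma}$, and the lemma follows from Section 1.

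In the two remaining cases, $\beta+W\le2(\beta+w_y)$. Hence

$$D\le(\beta+w_y)R,\qquad\frac{v_xw_y}{\beta+w_y}\le2R. \tag{S7}$$

Put $c=\mathbb EY$, so that $\zeta-Y=g+x-c$. In the definition of $J$, first replace $Q(g+x-c)$ by $Q(g-c)$, using (S5) and $|\zeta-Y|^2\ge\beta$. Then replace $Q(g-c)$ by $Q(g)$, using (S5), (S6) and $B\ge\beta$. This gives

$$\big|J-\mathbb E\langle x,Q(g)y\rangle\big|\le\frac{\big(\|x\|_4\|Y\|_4+|c|\sqrt{v_x}\big)\sqrt\Gamma}{\sqrt{\beta+w_y}}\le3\sqrt{R\Gamma}. \tag{S8}$$

**Case 2: $\beta<W$ and $w_x<w_y$.** Now $v_x\le2R$, so (S6) and (S8) give $|J|\le5\sqrt{R\Gamma}$. The lemma again follows from Section 1.

**Case 3: $\beta\ge W$.** We have

$$\Big\|Q(g)-\frac{gg^{\mathsf T}}B\Big\|=\frac{w_y}{B+w_y}\le\sqrt{\frac{w_y}{\beta+w_y}}.$$

By (S6)–(S8), $J$ differs from $\mathbb E[\langle g,x\rangle\langle g,y\rangle]/B$ by at most $5\sqrt{R\Gamma}$. Substituting into (S3) completes the proof. ∎
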